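# Global Guarantees for Computing the Distributed Information Bottleneck with Conditionally Independent Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether optimal information-rate trade-offs of the distributed information bottleneck can be computed when the number of encoders is large. The observations are assumed independent given the target. For a target alphabet of fixed size, we compute the optimum under individual and sum-rate constraints to within any $\varepsilon$, in time polynomial in the input length times a factor quasi-polynomial in $1/\varepsilon$. For arbitrary finite targets and observation alphabets of fixed size, a randomized polynomial-time algorithm attains the fraction $1-1/e$ of the optimum, up to an additive $\varepsilon$. Any larger constant fraction is NP-hard, already for binary observations. For vector Gaussian sources whose channel matrices have full row rank, we prove that the Blahut–Arimoto iteration, with encoders updated one at a time, converges to the global optimum from every full-rank Gaussian initialization.

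## I. Introduction

The information bottleneck (IB) method [1] compresses an observation while retaining information about a target $X$. In the distributed version (D-IB) of Estella Aguerri and Zaidi [2], $K$ encoders separately compress observations $Y_1,\dots,Y_K$ that are independent given $X$. Building on the solution of the CEO problem under logarithmic loss [3], they characterized the information-rate region for discrete and vector Gaussian sources. They also proposed Blahut–Arimoto (BA) algorithms for computing it.

A single-letter formula does not by itself make this computation feasible. The region has $2^K$ constraints, the optimization over test channels is nonconvex, and the decoder is indexed by exponentially many tuples of descriptions. The convergence statements in [2], [4], [5] concern stationary points. To our knowledge, no algorithm polynomial in $K$ was known to approximate the discrete optimum, and the Gaussian iteration was not known to reach its optimum.

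For one encoder, the Gaussian problem is solved in [6]. Hirche and Winter [7] bound the size of a nearly optimal description in terms of the target alphabet. Bruno and Vaccaro [8] prove NP-hardness at inverse-polynomial accuracy for growing alphabets. For several encoders, decentralized detection is NP-hard when the observations are conditionally dependent [9]. Closest to our second result, Krause and Guestrin [10] obtain the threshold $1-1/e$ for selecting uncompressed observations in a graphical model. In the D-IB, encoders may compress arbitrarily, bin and time-share. Moreover, our hardness result holds when the source is given by explicit tables.

In the first part of this paper we treat discrete sources. Theorem 1 gives an efficient approximation scheme when $|\mathcal X|$ is fixed, as in classification with a fixed set of labels. It rests on an exact formula that expresses $H(X|U_1,\dots,U_K)$ through products of $K$ local factors. When the observation alphabets are fixed instead, Theorems 2 and 3 locate the approximation threshold at $1-1/e$.

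In the second part we treat Gaussian sources. Theorem 4 proves global convergence of the sequential BA iteration from full-rank Gaussian test channels. It covers weighted rate costs as well as the sum rate.

*Notation.* Information is measured in nats unless stated otherwise. We write $[1,t]=\{1,\dots,t\}$, $\mathcal K=[1,K]$, $U_{\mathcal S}=(U_k)_{k\in\mathcal S}$ and $\phi(t)=t\ln t$. Matrices are in boldface, and $|\mathbf A|$ is a determinant.

## II. System Model

The source is memoryless, with pmf $p(x)\prod_k p(y_k|x)$. Encoder $k$ describes its observations at rate $R_k$. The relevance $\Delta$ is the mutual information per letter between the target sequence and the descriptions.

A *design* $P$ is a collection of test channels $p(u_k|y_k)$, $k\in\mathcal K$. Put $r_k=I(Y_k;U_k|X)$. By [2, Theorem 1], which rests on [3], the information-rate region consists of the tuples $(\Delta,R_1,\dots,R_K)$ satisfying
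$$
\Delta\le \sum_{k\in\mathcal S}\big[R_k-I(Y_k;U_k|X,Q)\big]+I(X;U_{\mathcal S^c}|Q),\qquad \mathcal S\subseteq\mathcal K, \tag{1}
$$
for some time-sharing variable $Q$ that selects a design.

**Definition 1.** An *instance* consists of rational tables $p(x)$ and $p(y_k|x)$, and a rational budget
$$
\mathcal B=\Big\{R:\ 0\le R_k\le \bar R_k,\ \sum_kR_k\le\bar R\Big\}.
$$
Its length in bits is $n$. A *solution of value* $\Delta$ consists of the number $\Delta$, a vector $R\in\mathcal B$ and a time-sharing of designs, which together satisfy (1). The optimal value is $\Delta^*$.

This includes individual rate constraints and the sum-rate problem of [2]. Rates above $\ln|\mathcal Y_k|$ are useless, so we assume $\bar R_k\le|\mathcal Y_k|$.

For $k\notin\mathcal S$, conditional independence gives $I(X;U_k|U_{\mathcal S})=H(U_k|U_{\mathcal S})-H(U_k|X)$. Hence
$$
I(X;U_k|U_{\mathcal T})\le I(X;U_k|U_{\mathcal S}),\qquad \mathcal S\subseteq\mathcal T,\quad k\notin\mathcal T. \tag{2}
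$$

## III. A Weighted Form of the Information-Rate Region

In this section we remove the time-sharing variable and the $2^K$ constraints. For $\lambda\in[0,1]^K$, let $\mathcal K_v=\{k:\lambda_k\le v\}$ and
$$
I_\lambda(P)=\int_0^1 I(X;U_{\mathcal K_v})\,dv,\qquad C_\lambda(P)=\sum_k\lambda_kr_k,\qquad \Phi_\lambda=I_\lambda-C_\lambda .
$$
Order the encoders by increasing $\lambda_k$, and let $d_k$ be the information that $U_k$ gives about $X$ conditionally on its predecessors. Then
$$
I_\lambda=\sum_k(1-\lambda_k)d_k. \tag{3}
$$
When every $\lambda_k$ equals $s/(1+s)$, maximizing $\Phi_\lambda$ is equivalent to minimizing the function $F_s$ of [2].

Let $0<\gamma\le1$. Call $P$ *$(\gamma,\varepsilon)$-good for $\lambda$* if
$$
\Phi_\lambda(P)\ge\gamma I_\lambda(P')-C_\lambda(P')-\varepsilon\quad\text{for every design }P'.
$$

**Proposition 1.** *Suppose a routine returns a $(\gamma,\varepsilon)$-good design for any given rational $\lambda$. Suppose also that each $r_k$ and $I(X;U_{\mathcal S})$ of that design can be evaluated within $\varepsilon/(3K)$. Then a solution of value at least $\gamma\Delta^*-4\varepsilon$ can be found with $\mathrm{poly}(n,1/\varepsilon)$ calls, evaluations and further operations.*

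*Proof.* In an optimal solution we may assume $R_k\ge I(Y_k;U_k|X,Q)$ for every $k$. Indeed, if this fails for $k$, make $U_k$ constant. The new constraint for each $\mathcal S$ then follows from the old constraint for $\mathcal S\cup\{k\}$.

Integrating (1) over $\mathcal S=\mathcal K_v^c$ gives
$$
\Delta^*\le\big[\langle\lambda,R\rangle-\mathrm E\,C_\lambda(P_Q)\big]+\mathrm E\,I_\lambda(P_Q).
$$
The bracket is nonnegative, so every good design $P$ satisfies
$$
\max_{R\in\mathcal B}\langle\lambda,R\rangle+\Phi_\lambda(P)\ge\gamma\Delta^*-\varepsilon. \tag{4}
$$

In round $t$, given $\lambda^t$, obtain a good design $P^t$ and a maximizer $R^t$ in (4). Define the affine function
$$
\ell_t(\lambda)=\sum_k\big[\lambda_k(R^t_k-r^t_k)+(1-\lambda_k)d_k^t\big],
$$
where $d^t$ uses the order of $\lambda^t$. By (3) and (4), $\ell_t(\lambda^t)\ge\gamma\Delta^*-\varepsilon$. By (2) and the chain rule,
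$$
\ell_t(\mathbf 1_{\mathcal S})\le\sum_{k\in\mathcal S}(R_k^t-r_k^t)+I(X;U^t_{\mathcal S^c}). \tag{5}
$$

Compute an affine function $\tilde\ell_t$ within $\varepsilon$ of $\ell_t$ on $[0,1]^K$. Obtain $\lambda^{t+1}$ by a projected gradient descent step on $\tilde\ell_t$. The gradient norms are at most some $g=\mathrm{poly}(n)$, so the average regret after $T$ rounds is $O(g\sqrt{K/T})$ [11]. For a polynomial $T$ we obtain
$$
\min_{\lambda\in[0,1]^K}\frac1T\sum_t\tilde\ell_t(\lambda)\ge\gamma\Delta^*-3\varepsilon .
$$

This minimum can be computed coordinatewise. Let $\Delta$ be its value minus $\varepsilon$, let $R$ be the average of the $R^t$, and time-share uniformly among the $P^t$. Averaging (5) proves (1). ∎

## IV. Computation of the Information-Rate Region for Discrete Sources

### A. Target Alphabet of Fixed Size

**Theorem 1.** *For every $m\ge2$ there are a constant $c$ and a deterministic algorithm with the following property. Given an instance with $|\mathcal X|=m$ and $\varepsilon\in(0,1/3)$, it finds a solution of value at least $\Delta^*-\varepsilon$ in time*
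$$
n^{c}\exp\!\big(c\ln^{2m-1}(1/\varepsilon)\big).
$$
*The number of encoders and the observation alphabets are unrestricted.*

In this subsection, implied constants depend only on $m$.

Call $\alpha\in\mathbb C^{\mathcal X}$ *admissible* if it is supported on a set $\mathcal A$ with $|\mathcal A|\ge2$, and
$$
\alpha_x=1/|\mathcal A|+i\tau_x\quad(x\in\mathcal A),\qquad \tau_x\in\mathbb R,\qquad \sum_{x\in\mathcal A}\tau_x=0.
$$
For a nonnegative vector $w$, put $w^\alpha=\prod_{x\in\mathcal A}w_x^{\alpha_x}$, which is zero if one of these coordinates vanishes. The *Hellinger transform* of a set of descriptions is
$$
M_{\mathcal S}(\alpha)=\sum_{u_{\mathcal S}}\prod_{x\in\mathcal A}p(u_{\mathcal S}|x)^{\alpha_x}=\prod_{k\in\mathcal S}M_k(\alpha).
$$
Its multiplicativity is classical [12]. Hölder's inequality gives $|M(\alpha)|\le M(\operatorname{Re}\alpha)\le1$.

**Proposition 2.** *For every design and every $\mathcal S$,*
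$$
H(X|U_{\mathcal S})=\sum_{|\mathcal A|\ge2}\frac1{(2\pi)^{|\mathcal A|-1}}\int\prod_{x\in\mathcal A}\Gamma(-\alpha_x)\,p(x)^{\alpha_x}\prod_{k\in\mathcal S}M_k(\alpha)\,d\tau, \tag{6}
$$
*where the integral runs over $|\mathcal A|-1$ of the variables $\tau_x$.*

*Moreover, for some $L=O(\ln(1/\varepsilon))$ there are $D=O(L^{2m-2})$ explicit admissible vectors $\alpha_j$ and coefficients $c_j$, depending only on $\varepsilon$ and $P_X$, such that $\|\alpha_j\|_1=O(L)$, $\sum_j|c_j|=O(1)$ and*
$$
\Big|H(X|U_{\mathcal S})-\sum_{j=1}^Dc_jM_{\mathcal S}(\alpha_j)\Big|\le\varepsilon. \tag{7}
$$

For binary targets, (6) uses the Fourier transform of the log-likelihood density, as in density evolution [13]. What matters here is that $D$ does not depend on $K$. The next lemma lets us store weakly informative descriptions with relative precision.

**Lemma 1.** *For every channel from $\mathcal X$ and every admissible $\alpha$,*
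$$
|1-M(\alpha)|\le O(\|\alpha\|_1^2)\,\big(1-M(\operatorname{Re}\alpha)\big).
$$

Both statements are proved in Appendix A.

*Proof of Theorem 1.* We construct a $(1,O(\varepsilon))$-good design for a given $\lambda$. Assume that $1/\varepsilon$ is a sufficiently large integer, and put
$$
\eta=\varepsilon^2/(1+\lceil\log_2K\rceil).
$$

*Groups.* In $I_\lambda$ only, round each $\lambda_k$ up to a multiple of $\varepsilon$. By (3), the error is at most $\varepsilon\ln m$. The rounded weights divide the encoders into groups $g=0,\dots,1/\varepsilon$. Let $M_{\le g}$ be the transform of groups $0,\dots,g$ together. By (7), $\Phi_\lambda$ is uniformly within $O(\varepsilon)$ of
$$
\hat\Phi=\varepsilon\sum_{g=0}^{1/\varepsilon-1}\Big[H(X)-\operatorname{Re}\sum_jc_jM_{\le g}(\alpha_j)\Big]-\sum_k\lambda_kr_k .
$$

*Signatures.* Consider test channels for a block of encoders, with transform $M$. Put
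$$
\mu_j=\max\{1-M(\operatorname{Re}\alpha_j),\,1/K\},
$$
and let $\sigma_j$ be the least integer power of two with $\sigma_j\ge\mu_j$. For each $j$, the *signature* of the block records $\sigma_j$ and the square containing $M(\alpha_j)$ in the grid of side $\eta\sigma_j$ in $\mathbb C$.

There are at most $2^m$ distinct vectors $\operatorname{Re}\alpha_j$. By Lemma 1, $M(\alpha_j)$ lies within $O(L^2\sigma_j)$ of $1$. All signatures therefore belong to an explicit list of size
$$
(\ln(2K)/\varepsilon)^{O(D)}. \tag{8}
$$

Call other test channels for the same block *close* to the given ones if their transform satisfies $|M'(\alpha_j)-M(\alpha_j)|\le10\eta\mu_j$ for all $j$. Equal signatures imply closeness, even if the transforms are computed only to accuracy $\eta/K$.

Suppose disjoint blocks, with transforms $M_i$, are replaced by close ones. Fix $j$, and put $\kappa=10\eta$ and $b_i=M_i(\operatorname{Re}\alpha_j)$. Expanding the product gives
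$$
\Big|\prod_iM_i'(\alpha_j)-\prod_iM_i(\alpha_j)\Big|\le\prod_i\Big(b_i+\kappa(1-b_i)+\frac\kappa K\Big)-\prod_ib_i\le(e^\kappa-1)+\kappa. \tag{9}
$$
For the last inequality, the terms $\kappa/K$ contribute at most $e^\kappa-1$. The remaining product is convex in $\kappa\in[0,1]$, with endpoint values $\prod_ib_i$ and $1$. Thus the total error is $O(\eta)$, however many blocks are replaced.

*One encoder.* Divide the probability simplex on $\mathcal X$ into convex polyhedral cells, each with a chosen point $z$. Make them so small that every $w^{\alpha_j}$ varies by at most $\eta/(2mK)$ on a cell. For $s,t\in[0,1]$ and $0<a\le1$,
$$
|s^{a+i\tau}-t^{a+i\tau}|\le\frac{|a+i\tau|}{a}\,|s-t|^a,
$$
so $(K/\varepsilon)^{O(1)}$ cells suffice.

Consider test channels with one output $u$ per cell, such that $w_u=(p(u|x))_x$ lies in the cone over that cell. These are linear constraints on $p(u|y_k)$. On such channels, $M_k(\alpha_j)$ is within $\eta/K$ of the linear function
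$$
\tilde M(\alpha_j)=\sum_u\|w_u\|_1\,z_u^{\alpha_j},
$$
even after its coefficients are rounded to nearby rationals. Here we used $\sum_u\|w_u\|_1=m$.

For each signature, require every $\tilde M(\alpha_j)$ to lie in the recorded square, enlarged by $\eta/K$ on each side. If these constraints are feasible, minimize $r_k$ to accuracy $\eta/K$. Since $r_k$ is convex in the test channel, this takes polynomial time [14]. Put the solutions in the list of encoder $k$.

Take any test channel and merge the outputs whose normalized likelihood vectors lie in the same cell. This does not increase $r_k$, and the result is feasible for the signature of the original channel. Hence the list contains a close channel whose $r_k$ is larger by at most $\eta/K$.

*Combining encoders.* We merge and trim lists, as in approximation schemes for the knapsack problem [15].

> **Algorithm 1.**
>
> 1. Build the list of each encoder.
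> 2. Arrange each group in a balanced binary tree. At each internal node, combine all pairs from the children's lists. For each signature, keep a combination with least $\sum\lambda_kr_k$.
> 3. Process the groups in order, extending each retained partial design by each member of the next group's list. For each cell of the grid of side $\eta$ in $\mathbb C^D$, consider the designs with $(M_{\le g}(\alpha_j))_j$ in that cell. Keep one maximizing the terms of $\hat\Phi$ accumulated so far.
> 4. Return the retained complete design with largest $\hat\Phi$.

Start from an arbitrary design. Replace its test channels by listed ones. Then, one tree level at a time, replace each block by the retained block with the same signature. The total cost rises by at most $\eta$. By (9), the transform of each group changes by $O(\varepsilon^2)$ over all levels. Thus every $M_{\le g}(\alpha_j)$ changes by $O(\varepsilon)$, and $\hat\Phi$ falls by at most $O(\varepsilon)$.

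Next replace the successive prefixes by those retained in step 3. A replacement does not lower the accumulated terms, and it changes the later terms by $O(\eta)$ in total. There are $1/\varepsilon+1$ replacements. The output is therefore $(1,O(\varepsilon))$-good. Computing costs and objective values to accuracy $\eta/K$ does not affect this conclusion.

All lists have size at most (8). Since $(\ln 2K)^j\le2K\,j!$ for every integer $j\ge0$, this is at most
$$
2K(D/\varepsilon)^{O(D)}=K\exp\big(O(L^{2m-1})\big).
$$
The evaluations required by Proposition 1 take polynomial time: compute $r_k$ directly, and use (7) with accuracy $\varepsilon/(6K)$. Proposition 1 and a rescaling of $\varepsilon$ finish the proof. ∎

### B. Observation Alphabets of Fixed Size

**Theorem 2.** *For every fixed $q$, there is a randomized algorithm for instances with all $|\mathcal Y_k|\le q$ that runs in time $\mathrm{poly}(n,1/\varepsilon)$. With probability at least $2/3$, it finds a solution of value at least*
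$$
(1-1/e)\Delta^*-\varepsilon.
$$
*The number of encoders and the target alphabet are unrestricted.*

**Theorem 3.** *Fix $\delta\in(0,1/e)$. Given an instance and an integer $b\ge1$, it is NP-hard to distinguish $\Delta^*\ge b$ bits from $\Delta^*\le(1-1/e+\delta)b$ bits. This holds with binary observations and only a sum-rate constraint.*

Thus the constant in Theorem 2 is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Theorem 3 is proved in Appendix B.

*Proof of Theorem 2.* Fix $\lambda$. We use the continuous greedy method [16], with Feldman's weighting for linear costs [17].

Let $T\ge2$ be an integer of order $K^2\ln|\mathcal X|/\varepsilon$, at least as large as this quantity. Put $\beta_j=(1-1/T)^{T-j}$. We construct channels $V_k^1,\dots,V_k^T$ for each encoder.

In the design $P^j$, encoder $k$ draws a private uniform index $i\in[1,T]$ and reports it. If $i\le j$, it also reports the output of $V_k^i$. Denote these descriptions by $U_k^j$. For a channel from $Y_k$ with output $V$, put
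$$
g_k^j(V)=\int_{\lambda_k}^1I\big(X;V\,\big|\,U^{j-1}_{\mathcal K_v\setminus k}\big)\,dv,\qquad r(V)=I(Y_k;V|X).
$$

> **Algorithm 2.** For $j=1,\dots,T$ and each $k$, choose $V_k^j$ to maximize $\beta_jg_k^j(V)-\lambda_kr(V)$ to within $\varepsilon/K$. Return $P^T$.

*Guarantee.* Write $I_j=I_\lambda(P^j)$ and $C_j=C_\lambda(P^j)$. Then
$$
C_j-C_{j-1}=\frac1T\sum_k\lambda_kr(V_k^j).
$$
Conditionally on the private indices, passing from $P^{j-1}$ to $P^j$ cannot reduce information. Counting only the events on which exactly one index equals $j$ gives
$$
I_j-I_{j-1}\ge\frac1T\sum_kg_k^j(V_k^j)-\frac{K^2\ln|\mathcal X|}{T^2}.
$$

Let $P'$ be any design. Generate its descriptions $U_k'$ from fresh copies of the observations, independent given $X$. The chain rule and (2) give
$$
I(X;U'_{\mathcal K_v})\le I(X;U^{j-1}_{\mathcal K_v})+\sum_{k\in\mathcal K_v}I\big(X;U_k'\,\big|\,U^{j-1}_{\mathcal K_v\setminus k}\big).
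$$
Integrating, we get $\sum_kg_k^j(U_k')\ge I_\lambda(P')-I_{j-1}$. Since $\beta_{j-1}=(1-1/T)\beta_j$, the choice of $V_k^j$ now implies
$$
(\beta_jI_j-C_j)-(\beta_{j-1}I_{j-1}-C_{j-1})\ge\frac1T\big[\beta_jI_\lambda(P')-C_\lambda(P')-2\varepsilon\big].
$$
Sum over $j$. We have $I_0=C_0=0$ and
$$
\frac1T\sum_j\beta_j=1-(1-1/T)^T\ge1-1/e.
$$
Hence $P^T$ is $(1-1/e,2\varepsilon)$-good.

*Implementation.* Let $W=(v,U^{j-1}_{\mathcal K_v\setminus k})$, with $v$ uniform on $[\lambda_k,1]$. Then $g_k^j(V)=(1-\lambda_k)I(X;V|W)$.

Write the vector $(p(u|y))_y$ of each output as $w_ue_u$, where $w_u\ge0$ and $e_u$ is a probability vector on $\mathcal Y_k$. The only constraint is $\sum_uw_ue_u=\mathbf 1$, and it implies $\sum_uw_u\le q$. Define
$$
\psi_Z(e)=\mathrm E\,\phi(\langle e,P_{Y_k|Z}\rangle).
$$
Expanding the conditional entropies of $V$ yields
$$
I(X;V|W)=\sum_uw_u(\psi_X-\psi_W)(e_u),\qquad r(V)=\sum_uw_u(\psi_{Y_k}-\psi_X)(e_u).
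$$

Each $e_u$ is a convex combination of probability vectors with denominator $N$, all within $\ell_\infty$ distance $1/N$ of it. Splitting the outputs accordingly changes the objective by $O(q\ln N/N)$. For a polynomial $N$, it therefore suffices to solve a linear program in at most $(N+1)^q$ weights.

Only the coefficients $\psi_W(e)$ require estimation. They are expectations of bounded variables, and we can sample $W$ and compute $P_{Y_k|W}$ by Bayes' rule in polynomial time. Likewise, $H(X|U_{\mathcal S})$ is the mean of a computable posterior entropy bounded by $\ln|\mathcal X|$. By Hoeffding's inequality and a union bound, polynomially many samples make all estimates accurate enough with probability at least $2/3$. Apply Proposition 1 and rescale $\varepsilon$. ∎

**Remark 1.** We do not determine the approximation threshold when both the target and observation alphabets grow. Nor do we know whether the dependence on $1/\varepsilon$ in Theorem 1 can be made polynomial.

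## V. Computation of the Information-Rate Region for Vector Gaussian Sources

After whitening, the Gaussian model of [2] is
$$
Y_k=\mathbf H_kX+N_k,
$$
where $X,N_1,\dots,N_K$ are independent standard complex Gaussian vectors. We assume that components of $Y_k$ containing only noise have been discarded, so that $\mathbf S_k=\mathbf H_k\mathbf H_k^H\succ0$. Fix $\lambda\in(0,1)^K$.

Consider test channels $U_k=\mathbf A_kY_k+Z_k$, with $\mathbf A_k$ square and $Z_k\sim\mathcal{CN}(0,\boldsymbol\Sigma_k)$. Put
$$
\mathbf B_k=\mathbf A_k^H(\mathbf A_k\mathbf A_k^H+\boldsymbol\Sigma_k)^{-1}\mathbf A_k.
$$
Then
$$
\Phi_\lambda=\int_0^1\ln\Big|\mathbf I+\sum_{k\in\mathcal K_v}\mathbf H_k^H\mathbf B_k\mathbf H_k\Big|\,dv+\sum_k\lambda_k\ln|\mathbf I-\mathbf B_k|. \tag{10}
$$
This is strictly concave on $0\preceq\mathbf B_k\prec\mathbf I$ and has a unique maximizer.

The converse proof of [2, Theorem 2] associates with any design matrices $\mathbf B_k$ such that $r_k\ge-\ln|\mathbf I-\mathbf B_k|$ and, for every $\mathcal S$,
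$$
I(X;U_{\mathcal S})\le\ln\Big|\mathbf I+\sum_{k\in\mathcal S}\mathbf H_k^H\mathbf B_k\mathbf H_k\Big|.
$$
The maximizer of (10) is therefore optimal among all test channels.

To update encoder $k$, put $s=\lambda_k/(1-\lambda_k)$ and $V=(v,U_{\mathcal K_v\setminus k})$, with $v$ uniform on $[\lambda_k,1]$. The BA update is
$$
p^+(u|y)\propto\exp\mathrm E\Big[\big(1+\tfrac1s\big)\ln p(u|X)-\tfrac1s\ln p(u|V)\,\Big|\,Y_k=y\Big]. \tag{11}
$$
For equal weights, this is the self-consistent update of [2], rewritten by Bayes' rule.

**Theorem 4.** *Let every $\mathbf H_k$ have full row rank and let $\lambda\in(0,1)^K$. Start from Gaussian test channels with $\mathbf A_k$ invertible and $\boldsymbol\Sigma_k\succ0$. Apply (11) to $k=1,\dots,K$ in turn, and repeat. Then $(\mathbf B_1,\dots,\mathbf B_K)$ converges to the maximizer of (10). In particular, $\Phi_\lambda$ converges to its maximum over all test channels.*

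The proof is given in Appendix C.

**Remark 2.** Concavity of (10) alone does not imply the theorem. The iteration cannot increase the rank of $\mathbf A_k$, and it can have nonoptimal fixed points, such as $\mathbf A_k=0$ for all $k$. We prove no rate of convergence. We also do not treat the simultaneous update of all encoders used in the listing of [2].

## Appendix A: Proofs of Proposition 2 and Lemma 1

*Exact formula.* For $w\in\mathbb R_+^{\mathcal X}$, put $h(w)=\phi(\|w\|_1)-\sum_x\phi(w_x)$. Inclusion–exclusion gives $h=\sum_{|\mathcal A|\ge2}h_{\mathcal A}$, where
$$
h_{\mathcal A}(w)=\sum_{\mathcal C\subseteq\mathcal A}(-1)^{|\mathcal A\setminus\mathcal C|}\phi\Big(\sum_{x\in\mathcal C}w_x\Big).
$$
We have
$$
\phi(y)=\int_0^\infty\big(e^{-ty}-1+y(1-e^{-t})\big)\frac{dt}{t^2},
$$
since both sides vanish at $0$ and $1$ and have second derivative $1/y$. The alternating sum removes the affine terms, leaving
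$$
h_{\mathcal A}(w)=\int_0^\infty\prod_{x\in\mathcal A}(e^{-tw_x}-1)\frac{dt}{t^2}.
$$

Label $\mathcal A=[1,a]$. If a coordinate in $\mathcal A$ vanishes, then so do $h_{\mathcal A}(w)$ and $w^\alpha$. Otherwise, let $\bar w=\prod_{x\in\mathcal A}w_x^{1/a}$ and $z_x=\ln(w_x/w_a)$ for $x<a$. By homogeneity, $g(z)=h_{\mathcal A}(w)/\bar w$ depends only on $z$.

Put $\rho=\ln(w_{\max}/w_{\min})\ge\|z\|_\infty$, with extrema taken over $\mathcal A$. Then
$$
|h_{\mathcal A}(w)|\le\int_0^\infty\min(1,tw_{\max})\min(1,tw_{\min})\frac{dt}{t^2}=w_{\min}(2+\rho).
$$
Since $\bar w\ge w_{\min}e^{\rho/a}$, we get $|g(z)|\le(2+\rho)e^{-\rho/a}$.

The substitution $y_x=tw_x$ turns $dz\,dt/t$ into $\prod_xdy_x/y_x$. Therefore
$$
\hat g(\tau)=\int g(z)e^{-i\langle\tau,z\rangle}dz=\prod_{x\in\mathcal A}\int_0^\infty(e^{-y}-1)y^{-\alpha_x-1}dy=\prod_{x\in\mathcal A}\Gamma(-\alpha_x).
$$
These integrals converge absolutely because $0<1/a<1$. By Stirling's formula, $\hat g$ decays exponentially. Fourier inversion gives
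$$
h_{\mathcal A}(w)=(2\pi)^{1-a}\int\hat g(\tau)\,w^\alpha\,d\tau.
$$
Substitute $w_x=p(x)p(u_{\mathcal S}|x)$ and sum over $u_{\mathcal S}$ and $\mathcal A$. This proves (6).

*Discretization.* For $L\ge1$, Poisson summation gives
$$
L^{1-a}\sum_{\tau\in(2\pi/L)\mathbb Z^{a-1}}\hat g(\tau)w^\alpha=h_{\mathcal A}(w)+\bar w\sum_{\nu\in\mathbb Z^{a-1}\setminus0}g(z+L\nu).
$$
If $\|z\|_\infty\le L/2$, the last sum is $O(e^{-cL})$ for some $c=c(m)>0$, and $\bar w\le\|w\|_1$. Otherwise, the sum is $O(1)$ and $\bar w\le e^{-L/(2a)}\|w\|_1$. In both cases the error is exponentially small in $L$, relative to $\|w\|_1$.

The same holds for the terms with $\|\tau\|_\infty>L$, by the decay of $\hat g$. There remain $O(L^{2a-2})$ terms, whose coefficients have bounded absolute sum. Make the same substitution for $w$, for which $\sum_{u_{\mathcal S}}\|w\|_1=1$. Absorb the factors $\prod_xp(x)^{\alpha_x}$ into the coefficients. This proves (7). ∎

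*Proof of Lemma 1.* With $w_u=(p(u|x))_{x\in\mathcal A}$,
$$
1-M(\alpha)=\sum_uf_\alpha(w_u),\qquad f_\alpha(w)=\sum_x\alpha_xw_x-w^\alpha .
$$
It suffices to compare $f_\alpha$ with $f_{\operatorname{Re}\alpha}$. By homogeneity, assume $w_{\max}=1$ and $w_{\min}=e^{-\rho}$, where $0\le\rho\le\infty$.

Replace the two extreme coordinates by their geometric mean and apply the arithmetic–geometric mean inequality. This gives
$$
f_{\operatorname{Re}\alpha}(w)\ge(1-e^{-\rho/2})^2/|\mathcal A|.
$$
Always $|f_\alpha(w)|\le2\|\alpha\|_1$, which settles the case $\rho\ge1$.

For $\rho<1$, write $w_x=e^{-z_x}$ and use $|e^{-\zeta}-1+\zeta|\le|\zeta|^2/2$, valid for $\operatorname{Re}\zeta\ge0$. The constant and linear terms of $f_\alpha$ cancel, so $|f_\alpha(w)|\le\|\alpha\|_1^2\rho^2$. ∎

## Appendix B: Proof of Theorem 3

In this appendix, information is measured in bits. We use two known results.

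*Covering* ([18], in the form of [19]). For every $\xi>0$ there is a constant $d$ for which the following problem is NP-hard. We are given an integer $t\ge1/\xi$ and a family $\mathcal F$ of subsets of $[1,\nu]$, with each point in at most $d$ sets. We must distinguish two cases:

- (a) Some $t$ sets cover every point.
- (b) For every $j$, any $j$ sets cover at most a fraction $1-e^{-j/t}+\xi$ of the points.

In [19], case (b) is written with $(1-1/t)^j$, for $j$ up to any fixed multiple of $t$. This gives the stated form, since (b) is vacuous for $j\ge t\ln(1/\xi)$ and bounded $t$ can be handled by enumeration. The constant $d$ comes from the construction: a point belongs only to sets indexed by the provers' answers to one tuple of questions.

*Information combining* [20], [21]. Send a uniform bit through independent symmetric channels with mutual informations $c_1,\dots,c_j$. The outputs together give at most $1-\prod_i(1-c_i)$ bits about it.

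*Construction.* Take $\xi<1/4$ and $b=\lceil(\log_2\nu+d)/\xi\rceil$. Let
$$
X=(E,W_1,\dots,W_d,Z_1,\dots,Z_b),
$$
where $E$ is uniform on $[1,\nu]$, the other coordinates are uniform bits, and all are independent. For fixed $\xi$, $|\mathcal X|$ is polynomial in $\nu$.

For each point $e$, give the sets containing it distinct numbers $j(e,F)\in[1,d]$. There is one encoder for each $(F,i)\in\mathcal F\times[1,b]$. It observes
$$
Y_{F,i}=\begin{cases}Z_i\oplus W_{j(E,F)},&E\in F,\\ \text{a fresh uniform bit},&E\notin F.\end{cases}
$$
These observations are independent given $X$. The masks $W_j$ will make every test channel act as a symmetric channel. Choose the sum-rate budget between $bt$ and $b(t+1)$ bits.

*Case (a).* The $bt$ encoders belonging to a cover send their observations uncompressed. Then $\Delta^*\ge I(Z;U_{\mathcal K}|E,W)=b$.

*Case (b).* Consider a solution of value $\Delta\ge0$. Let $c_{F,i}$ be the mutual information of test channel $(F,i)$ under a uniform input. It is a function of $Q$.

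By (b) with $j=1$, $\Pr(E\in F)\le2\xi$. Hence $r_{F,i}=\Pr(E\notin F)\,c_{F,i}\ge(1-2\xi)c_{F,i}$. Constraint (1) with $\mathcal S=\mathcal K$ gives
$$
\frac1{bt}\,\mathrm E\sum_{F,i}c_{F,i}\le\frac{1+\xi}{1-2\xi}. \tag{12}
$$

Fix the value of $Q$. Given $E=e$, the channels from $Z_i$ to $(U_{F,i},W_{j(e,F)})$, for $F\ni e$, are independent and symmetric. Their mutual informations are $c_{F,i}$. Thus
$$
I\big(Z_i;(U_{F,i})_F\,\big|\,E,W\big)\le\frac1\nu\sum_e\Big[1-\prod_{F\ni e}(1-c_{F,i})\Big].
$$
The right side is the expected covered fraction when each $F$ is selected independently with probability $c_{F,i}$. By (b) and Jensen's inequality, it is at most
$$
1-\exp\Big(-\frac1t\sum_Fc_{F,i}\Big)+\xi.
$$

Given $(E,W)$, the variables belonging to different $i$ are independent. Also $H(E,W)\le\xi b$. Sum over $i$, average over $Q$, and apply Jensen's inequality with (12). Constraint (1) with $\mathcal S=\emptyset$ gives
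$$
\Delta\le I(X;U_{\mathcal K}|Q)\le b\Big[1-\exp\Big(-\frac{1+\xi}{1-2\xi}\Big)+2\xi\Big].
$$
For sufficiently small $\xi$, this is at most $(1-1/e+\delta)b$. ∎

## Appendix C: Proof of Theorem 4

Update (11) commutes with invertible linear maps of $U_k$, and these maps leave $\mathbf B_k$ unchanged. We may therefore normalize $\mathbf A_k\mathbf A_k^H+\boldsymbol\Sigma_k=\mathbf I$ initially and after each update. Then $\mathbf B_k=\mathbf A_k^H\mathbf A_k$. We omit $k$ when discussing one update.

*1) Form of the update.* For $v\ge\lambda_k$, let
$$
\mathbf T_v=\operatorname{Cov}(\mathbf H_kX|U_{\mathcal K_v\setminus k}),\qquad \boldsymbol\Gamma_v=\operatorname{Cov}(\mathbf H_kX|U_{\mathcal K_v})=(\mathbf T_v^{-1}+\mathbf B)^{-1}.
$$
Define the positive definite matrices
$$
\mathbf G=\frac1{\lambda_k}\int_{\lambda_k}^1\boldsymbol\Gamma_v\,dv,\qquad \mathbf W=(\mathbf G^{-1}+\mathbf B)^{-1}.
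$$
We use four identities:
$$
\operatorname{Cov}(U_k|U_{\mathcal K_v\setminus k})^{-1}=\mathbf I-\mathbf A\boldsymbol\Gamma_v\mathbf A^H,\qquad(\mathbf I-\boldsymbol\Gamma_v\mathbf B)\mathbf T_v=\boldsymbol\Gamma_v,
$$
$$
\mathrm E[\mathbf H_kX|y]=\mathbf S(\mathbf S+\mathbf I)^{-1}y,\qquad \mathrm E\big[\mathrm E[Y_k|U_{\mathcal K_v\setminus k}]\,\big|\,y\big]=(\mathbf S-\mathbf T_v)(\mathbf S+\mathbf I)^{-1}y.
$$
They show that (11) is Gaussian with precision $\mathbf I+\mathbf A\mathbf G\mathbf A^H$, and that its precision times its mean equals
$$
\mathbf A[(\mathbf I+\mathbf G\mathbf B)\mathbf S+\mathbf G](\mathbf S+\mathbf I)^{-1}y.
$$
The new parameters, before normalization, are therefore
$$
\mathbf A'=\mathbf A(\mathbf S+\mathbf W)(\mathbf S+\mathbf I)^{-1},\qquad \boldsymbol\Sigma'=(\mathbf I+\mathbf A\mathbf G\mathbf A^H)^{-1}=\mathbf I-\mathbf A\mathbf W\mathbf A^H. \tag{13}
$$
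Normalization gives $\mathbf A^+=\mathbf C^{-1/2}\mathbf A'$, where $\mathbf C=\mathbf A'\mathbf A'^H+\boldsymbol\Sigma'$.

*2) Ascent.* For a candidate test channel $p'$, put $f(p')=r_k-I(X;U_k|V)/s$. Up to a constant, this is $-\Phi_\lambda/\lambda_k$. With $p$ the current channel, define
$$\Psi(p')=\mathrm E_{p'}\Big[\ln p'(U_k|Y_k)-\big(1+\tfrac1s\big)\ln p(U_k|X)+\tfrac1s\ln p(U_k|V)\Big].
$$
By convexity of divergence,
$$
\Psi(p')-f(p')=\big(1+\tfrac1s\big)\mathrm E\,D(p'_{U|X}\|p_{U|X})-\tfrac1s\,\mathrm E\,D(p'_{U|V}\|p_{U|V})\ge0,
$$
with equality at $p'=p$. Also, $\Psi(p')$ equals $\mathrm E\,D(p'_{U|Y}\|p^+_{U|Y})$ plus a constant. Since $\boldsymbol\Sigma'\preceq\mathbf I\preceq\operatorname{Cov}(Y_k)$, the update increases $\Phi_\lambda$ by at least
$$
\lambda_k\,\mathrm E\,D(p_{U|Y}\|p^+_{U|Y})\ge\lambda_k\|\mathbf A'-\mathbf A\|_F^2. \tag{14}
$$

*3) Convergence of the iterates.* The first term of (10) is bounded. By (14), the iterates therefore stay in a compact set $\{\|\mathbf A_k\|\le1-\delta,\ k\in\mathcal K\}$ with $\delta>0$. On a neighborhood of this set, $\Phi_\lambda$ is real analytic in the entries of the $\mathbf A_k$.

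Its gradient with respect to $\mathbf B_k$ is $\lambda_k\mathbf D$, where
$$
\mathbf D=\mathbf G-(\mathbf I-\mathbf B)^{-1}.
$$
Its gradient with respect to $\mathbf A_k$ is $2\lambda_k\mathbf A\mathbf D$. From (13) and $\mathbf A\mathbf W=\boldsymbol\Sigma'\mathbf A\mathbf G$,
$$
\begin{aligned}
\mathbf A(\mathbf W-\mathbf I)&=\boldsymbol\Sigma'\mathbf A\mathbf D(\mathbf I-\mathbf B),\\
\mathbf A'-\mathbf A&=\mathbf A(\mathbf W-\mathbf I)(\mathbf S+\mathbf I)^{-1},\\
\mathbf C-\mathbf I&=\mathbf A'\mathbf A'^H-\mathbf A\mathbf A^H-\mathbf A(\mathbf W-\mathbf I)\mathbf A^H.
\end{aligned}
$$
On our compact set, $\boldsymbol\Sigma'$, $\mathbf I-\mathbf B$, $\mathbf C$ and their inverses are bounded, and the gradient is Lipschitz.

Let $\mathbf A^t$ denote the tuple before sweep $t$, and $\Phi^t$ its value. Let $\rho_t$ be the sum of $\|\mathbf A(\mathbf W-\mathbf I)\|_F$ over that sweep. For some constants $c,C>0$,
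$$
\Phi^{t+1}-\Phi^t\ge c\rho_t^2,\qquad \|\mathbf A^{t+1}-\mathbf A^t\|+\|\nabla\Phi_\lambda(\mathbf A^t)\|\le C\rho_t. \tag{15}
$$

We apply the argument of [22]. Let $\Phi^\infty=\lim_t\Phi^t$. Near a limit point, the Łojasiewicz inequality gives $(\Phi^\infty-\Phi^t)^\theta\le C'\|\nabla\Phi_\lambda(\mathbf A^t)\|$ for some $\theta\in(0,1)$. Together with (15), it yields
$$
\|\mathbf A^{t+1}-\mathbf A^t\|\le C''\big[(\Phi^\infty-\Phi^t)^{1-\theta}-(\Phi^\infty-\Phi^{t+1})^{1-\theta}\big].
$$
The right side telescopes. Once the sequence is close enough to the limit point, it stays in the neighborhood and has finite length. Hence it converges. Since $\rho_t\to0$, we have $\mathbf C\to\mathbf I$, and $\mathbf B\mathbf D=0$ at the limit for every encoder.

*4) Optimality of the limit.* We show that $\mathbf W\preceq\mathbf I$ at the limit. Suppose this fails for some encoder, and index its matrices by the sweep. Put $\mathbf P=(\mathbf S+\mathbf I)^{1/2}$ and
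$$
\mathbf F_t=\mathbf P^{-1}(\mathbf S+\mathbf W_t)\mathbf P^{-1}\succ0.
$$
These Hermitian matrices converge to a matrix $\mathbf F$ with largest eigenvalue $\mu>1$. Iterating (13) gives
$$
\mathbf C_0^{1/2}\cdots\mathbf C_{t-1}^{1/2}\mathbf A_t\mathbf P=\mathbf A_0\mathbf P\,\mathbf F_0\cdots\mathbf F_{t-1}.
$$
The left side has norm at most $e^{o(t)}$. The matrices $\mathbf A_0$ and $\mathbf F_t$ are invertible. Taking adjoints, we conclude that for each fixed $t_0$,
$$
\|\mathbf F_{t-1}\cdots\mathbf F_{t_0}\|\le e^{o(t)}. \tag{16}
$$

Let $\boldsymbol\Pi$ project onto the top eigenspace of $\mathbf F$. Let $\mu'$ be the next distinct eigenvalue, or zero if there is none. Choose $\eta>0$ with $\mu-2\eta>\max(1,\mu'+2\eta)$, and choose $t_0$ such that $\|\mathbf F_t-\mathbf F\|\le\eta$ for $t\ge t_0$.

If $\|(\mathbf I-\boldsymbol\Pi)z\|\le\|\boldsymbol\Pi z\|$ and $t\ge t_0$, then
$$
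\|\boldsymbol\Pi\mathbf F_tz\|\ge(\mu-2\eta)\|\boldsymbol\Pi z\|,\qquad \|(\mathbf I-\boldsymbol\Pi)\mathbf F_tz\|\le(\mu'+2\eta)\|\boldsymbol\Pi z\|.
$$
So $\mathbf F_tz$ satisfies the same condition as $z$. Starting from a top eigenvector, we obtain exponential growth, which contradicts (16).

Thus $\mathbf W\preceq\mathbf I$, which is equivalent to $\mathbf D\preceq0$. At the limit, every encoder satisfies $\mathbf D\preceq0$ and $\mathbf B\mathbf D=0$. These are the optimality conditions for the concave function (10), so the limit is its unique maximizer. ∎
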